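# Which Comparisons Can an Order-Preserving Loss Omit?

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise loss of Buffoni et al. (2011) is consistent with the Discounted Cumulative Gain, and it compares every pair of items with the same frequency. We determine exactly when this property survives the removal or reweighting of comparisons. If the margin function has a Bradley–Terry link, every symmetric connected design works. For all other margin functions, only product designs and stars do. We then measure the failure. For smoothed hinge losses, on every connected comparison graph other than a star, the worst-case regret at the top of the list is proportional to the largest fraction of comparisons omitted at one item, with constants independent of the number of items. Finally, among all strictly convex pairwise losses, only those with a shifted Bradley–Terry link or a least-squares link tolerate arbitrary comparison graphs.

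## 1. Introduction

Many ranking algorithms learn a scoring function by penalizing pairs of items. A list of $n$ items has a quadratic number of pairs, so it is tempting to keep only some of them, for instance similar items, or items that a first-stage ranker placed close together.

Buffoni et al. (2011), building on Zhang (2004), showed that the loss

$$\sum_{i=1}^n\alpha_i\sum_{j=1}^n\varphi(s_i-s_j)\tag{1}$$

is *order-preserving*: its minimizers sort the items by expected weight. When $\boldsymbol\alpha$ is the standardized supervision, it is therefore consistent with respect to the Discounted Cumulative Gain (DCG). They attribute this to the fact that (1), unlike the usual preorder loss, keeps its form under expectation. That remains true if some of its terms are deleted or reweighted. In this paper, we ask which deletions and reweightings preserve consistency, and how much is lost with the others.

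The answer separates margin functions $\varphi$ that are interchangeable in the existing consistency theorem. The logistic and exponential functions can be used on any connected graph. Smoothed hinge functions can be used only on complete graphs with weights $\mu_i\mu_j$, and on stars. Apart from the star, they do not even tolerate approximate sparsification: regret $\varepsilon$ requires comparing *each* item with a fraction $1-O(\varepsilon)$ of the others. For example, every graph of degree $n/2$ incurs a constant regret, however large $n$ is and however well the graph expands.

Earlier work supplies the ideas behind the positive cases. Zhang (2004), Calauzènes et al. (2013) and Wang & Scott (2023) analyze the loss with all pairs. Gao & Zhou (2015) treat independently drawn pairs in bipartite ranking, where the special role of the logistic link is also known (Menon & Williamson, 2016; Uematsu & Lee, 2017). The negative results of Duchi et al. (2010) concern pair weights determined by the supervision, whereas our designs are fixed before it is observed. To our knowledge, the complete list of consistent designs and the matching regret bounds are new.

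Section 2 sets up the framework. Section 3 classifies the consistent designs and Section 4 gives the regret bounds. Section 5 discusses examples and previous results, Section 6 treats general pairwise losses, and Section 7 concludes.

## 2. Framework

**Notations** The set of items is $V=\{1,\dots,n\}$, with $n\ge2$. Boldface letters are vectors, and the *spread* of $\mathbf s$ is $\max_i s_i-\min_i s_i$. In a graph on $V$, we write $k\sim l$ for adjacency, $d_k$ for the degree of $k$, $N[k]$ for the set consisting of $k$ and its neighbors, and $p_k(S)$ for the fraction of the neighbors of $k$ that lie in $S$. A *star* is a connected graph whose edges all share one vertex.

**Basic Definitions** A *margin function* $\varphi:\mathbb R\to\mathbb R_+$ is convex, differentiable and non-increasing, with $\varphi'(0)<0$. Thus $u=-\varphi'$ is continuous, non-increasing and tends to $0$ at $+\infty$. Let $T=\sup\{t:u(t)>0\}\in(0,\infty]$. The *link* of $\varphi$ is

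$$\rho(t)=\frac{u(t)}{u(-t)},\qquad |t|<T.$$

It is non-increasing, satisfies $\rho(-t)=1/\rho(t)$, and tends to $0$ as $t\to T$.

**Definition 1** *A margin function is of* Bradley–Terry type *if $T=\infty$ and $\rho(t)=e^{-\beta t}$ for some $\beta>0$.*

Departures from this type are detected by

$$\gamma(x,y)=\frac{\rho(y)}{\rho(x)\rho(y-x)},\qquad x,y\in(0,T).\tag{2}$$

If $\gamma=1$ on $(0,\tau]^2$, then $\log\rho$ is continuous and additive, hence linear, on $[0,\tau]$. If this holds for every $\tau<T$, the limit of $\rho$ at $T$ forces $\varphi$ to be of Bradley–Terry type. Note also that $\gamma(y,x)=1/\gamma(x,y)$.

**Definition 2** *A* design *is a non-negative $n\times n$ matrix $w$ with zero diagonal. It is* connected *if the directed graph of its positive entries is strongly connected. Its loss is*

$$\Phi_w(\mathbf s,\boldsymbol\alpha)=\sum_{i,j}w_{ij}\,\alpha_i\,\varphi(s_i-s_j).\tag{3}$$

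One may read $w_{ij}$ as the probability of keeping the term $(i,j)$ of (1). It may depend on the query, but not on the supervision or on the current scores.

**Surrogate Losses and Consistency** A loss $\Phi$ is *order-preserving* if, for every random vector $\mathbf A$ taking finitely many values in $(0,\infty)^n$, the function $\mathbb E[\Phi(\cdot,\mathbf A)]$ has a minimizer, and every minimizer satisfies $s_i>s_j$ whenever $\mathbb E[A_i]>\mathbb E[A_j]$. Zero weights are discussed in Section 5.1. Since (3) is linear in $\boldsymbol\alpha$, it is enough to test it on constant weights.

For relevance grades $y_i\in\{0,\dots,y_{\max}\}$, the DCG@$K$ awards $(2^{y_i}-1)/\log(1+k)$ for placing item $i$ at rank $k\le K$. Ties in scores are broken at random. We standardize by $r_i(\mathbf y)=2^{y_i}$, which is the standardization of Buffoni et al. plus a constant. The vector $\boldsymbol\alpha=\mathbb E[\mathbf r(\mathbf Y)]$ then ranges over $[1,2^{y_{\max}}]^n$, and sorting it is optimal. A surrogate is *consistent* if, for every distribution of $\mathbf Y$, the infimum of its expectation over suboptimal score vectors exceeds its global infimum.

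## 3. Order-Preserving Designs

We read the optimality conditions of (3) as the balance equations of a Markov chain, as Maystre & Grossglauser (2015) do for the Bradley–Terry likelihood.

**Lemma 1** *Let $w$ be connected and $\boldsymbol\alpha$ be positive. The sublevel sets of $\Phi_w(\cdot,\boldsymbol\alpha)$ are compact up to translation, and $\mathbf s$ is a minimizer if and only if*

$$\forall i,\qquad\sum_j w_{ij}\alpha_i\,u(s_i-s_j)=\sum_j w_{ji}\alpha_j\,u(s_j-s_i).\tag{4}$$

*Every $\mathbf s$ of spread less than $T$ is a minimizer for a positive weight vector $\boldsymbol\pi(\mathbf s)$. This vector is unique up to scaling and, once normalized, is continuous in $\mathbf s$.*

*Proof* All terms are non-negative and $\varphi(-t)\ge u(0)t$. On a sublevel set, $s_j-s_i$ is thus bounded above whenever $w_{ij}>0$, so all differences are bounded. Equation (4) says that the gradient of the convex loss vanishes. It also says that $\boldsymbol\alpha$ is stationary for the chain with rates $w_{ij}u(s_i-s_j)$. This chain is irreducible when the spread is less than $T$, which gives the last claim. □

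We can therefore choose the scores first and ask for which weights they are optimal.

**Theorem 2** *Fix a margin function $\varphi$, a design $w$ and a cutoff $1\le K\le n$. The following are equivalent:*

1. *$\Phi_w$ is order-preserving.*
2. *$\Phi_w(\mathbf s,\mathbf r(\mathbf y))$ is consistent with respect to the DCG@$K$ for every $y_{\max}$.*
3. *$w$ is symmetric and connected, and at least one of the following holds:*
   - *(a) $\varphi$ is of Bradley–Terry type;*
   - *(b) $w_{ij}=\mu_i\mu_j$ for all $i\ne j$, for some positive vector $\boldsymbol\mu$;*
   - *(c) the graph of $w$ is a star.*

*Proof* **Sufficiency.** Assume point 3. Minimizers exist by Lemma 1.

In case (a), the unique minimizer of $\alpha_i\varphi(t)+\alpha_j\varphi(-t)$ is $t=\beta^{-1}\log(\alpha_i/\alpha_j)$. The scores $s_i=\beta^{-1}\log\alpha_i$ minimize all these terms at once. By connectedness, they are the only minimizer up to translation.

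In case (b), define

$$U(z)=\sum_{k=1}^n\mu_k u(z-s_k),\qquad F(z)=\sum_{k=1}^n\mu_k\alpha_k u(s_k-z).\tag{5}$$

Equation (4) becomes $\alpha_iU(s_i)=F(s_i)$. The function $U$ is non-increasing and positive at each $s_i$, and $F$ is non-decreasing. Hence $s_i\le s_j$ implies $\alpha_i\le\alpha_j$.

In case (c), let $o$ be the center. Equation (4) at a leaf $i$ gives $|s_i-s_o|<T$ and $\alpha_i=\alpha_o/\rho(s_i-s_o)$. The formula also holds for $i=o$, and the same implication follows.

This proves point 1. Every suboptimal score vector lies in the closed set $\bigcup_{\alpha_i>\alpha_j}\{s_i\le s_j\}$, which contains no minimizer. The compactness in Lemma 1 gives point 2.

**Connectedness is necessary.** Assume point 1 or 2. If $w$ is not connected, some non-empty proper subset $S$ has $w_{ij}=0$ for all $i\in S$, $j\notin S$. Lowering all scores in $S$ by the same amount never increases the loss. Taking $\alpha_i=2$ on $S$ and $1$ elsewhere contradicts either point.

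Under either point, a top-scored item of a minimizer must have maximal weight. For point 2, this uses that the first discount is strictly the largest, and that every positive vector can be scaled into some $[1,2^{y_{\max}}]^n$. Consequently,

$$\boldsymbol\pi(\mathbf s)\text{ is constant on the top-scored items of }\mathbf s.\tag{6}$$

We normalize this constant to $1$.

**Symmetry is necessary.** With $\mathbf s=\mathbf 0$, (4) and (6) give $\sum_kw_{ik}=\sum_kw_{ki}$. Now lower a single score $s_j$ to $-t$, where $0<t<T$. Equation (4) at $i\ne j$ becomes

$$u(0)(w_{ij}-w_{ji})=w_{ij}u(t)-w_{ji}\pi_ju(-t)\le w_{ij}u(t).$$

Letting $t\to T$ gives $w_{ij}\le w_{ji}$ for all $i\neq j$, so $w$ is symmetric.

**One of (a), (b), (c) is necessary.** For $n\le3$, every symmetric connected design satisfies (b) or (c). Let $n\ge4$ and suppose that (a) and (c) fail. Choose $x,y$ with $\gamma(x,y)\ne1$. Given an edge $jk$, set $s_j=-x$, $s_k=-y$, and all other scores to $0$. At every $i\notin\{j,k\}$, (4) reads

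$$w_{ij}\big[u(x)-\pi_ju(-x)\big]+w_{ik}\big[u(y)-\pi_ku(-y)\big]=0.$$

If both brackets vanished, we would have $\pi_j=\rho(x)$ and $\pi_k=\rho(y)$, and (4) at $j$ would give $\gamma(x,y)=1$. So the vectors $(w_{ij},w_{ik})$ are all orthogonal to one non-zero vector. Therefore, for distinct $i,j,k,l$,

$$w_{jk}>0\ \Longrightarrow\ w_{ij}w_{lk}=w_{ik}w_{lj}.\tag{7}$$

The graph is connected and is not a star, so it contains a path $a,b,c,d$. Applying (7) to $bc$ and to $ab$ gives $w_{ab}w_{cd}=w_{ac}w_{bd}=w_{ad}w_{bc}$. Every path on four vertices thus spans a clique. It follows that a vertex adjacent to one member of a clique of size at least four is adjacent to all of them, and the graph is complete.

By (7), the quantity $w_{ij}w_{ik}/w_{jk}$ depends only on $i$. Calling it $\mu_i^2$, we obtain $\mu_i^2\mu_j^2=w_{ij}^2$, which is (b). □

## 4. Regret of Incomplete Designs

Theorem 2 leaves open the possibility that a well-chosen sparse graph is almost consistent. Let $w$ be the adjacency matrix of a connected graph $G$, and let

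$$\delta(G)=1-\frac{\min_id_i}{n-1}$$

be the largest fraction of comparisons omitted at one item.

**Definition 3** *Fix $R>1$. Let $\boldsymbol\alpha$ range over $[1,R]^n$ and $\mathbf s$ over the minimizers of $\Phi_w(\cdot,\boldsymbol\alpha)$. The* top regret *$\Lambda(G)$ is the supremum of $\max_i\alpha_i-\alpha_j$ when $j$ is the unique top-scored item. The* largest inversion *$\Lambda'(G)$ is the supremum of $\alpha_i-\alpha_j$ when $s_i\le s_j$.*

For $R=2^{y_{\max}}$, these quantities control the DCG@$K$. If $D_k$ are its discounts, with $D_k=0$ for $k>K$, summation by parts shows that the worst regret of a minimizer lies between $(D_1-D_2)\Lambda$ and $\Lambda'\sum_kD_k$.

**Theorem 3** *Suppose there is $\tau\in(0,T)$ such that $R\rho(\tau)^2>1$ and $\log\rho$ is not linear on $[0,\tau]$. Then there are $C_1,C_2>0$, depending only on $\varphi$ and $R$, such that every connected graph $G$ other than a star satisfies*

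$$C_1\,\delta(G)\le\Lambda(G)\le\Lambda'(G)\le C_2\,\delta(G).$$

The assumption holds for all large $R$ whenever $\varphi$ is not of Bradley–Terry type. For the usual smoothed hinge functions it holds for every $R>1$ (Section 5.1).

### 4.1. Test Scores

The lower bound uses scores with three levels. Scale $\varphi$ so that $u(-\tau)=1$, and let $\kappa=\rho(\tau)$. Then $\kappa\le u\le1$ on $[-\tau,\tau]$. Fix $x,y\in(0,\tau]$ with $\gamma:=\gamma(x,y)>1$.

Given a partition $V=\mathcal A\cup\mathcal B\cup\mathcal C$ with $\mathcal A\ne\emptyset$, assign the scores $0,-x,-y$ to the three parts. Scale $\boldsymbol\pi(\mathbf s)$ so that its minimum on $\mathcal A$ is $1$. For $k\in V$ and $l\sim k$, let

$$h_k=\frac{\pi_k}{\rho(-s_k)},\qquad c_{kl}=\rho(-s_k)\,u(s_k-s_l),\qquad q_{kl}=\frac{c_{kl}}{\sum_{m\sim k}c_{km}}.$$

These satisfy

$$\kappa^2\le c_{kl}\le1,\qquad \frac{\kappa}{d_k}\le q_{kl}\le\frac1{\kappa d_k}.\tag{8}$$

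By (2), the ratio $c_{lk}/c_{kl}$ equals $\gamma$ for a step $k\to l$ from $\mathcal B$ to $\mathcal C$, equals $1/\gamma$ for a step from $\mathcal C$ to $\mathcal B$, and equals $1$ otherwise. Let $\Gamma$ denote the product of these ratios along a path.

An *excursion* is a path of positive length with both ends in $\mathcal A$ and no interior vertex in $\mathcal A$. Vertices may repeat. Its crossings between $\mathcal B$ and $\mathcal C$ alternate in direction. Hence $\Gamma=\gamma$ if its interior starts in $\mathcal B$ and ends in $\mathcal C$, $\Gamma=1/\gamma$ in the reverse case, and $\Gamma=1$ otherwise.

Let $(X_t)$ be the random walk with transition probabilities $q_{kl}$. We need one lemma on this walk and one on graphs.

**Lemma 4** *For every partition as above:*

1. *If $\zeta\ge1$ is the first positive time at which the walk visits a given superset of $\mathcal A$, then $h_k=\mathbb E_k[\Gamma(X_0,\dots,X_\zeta)\,h_{X_\zeta}]$ for all $k$.*
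2. *If $\Lambda(G)<\varepsilon<R\kappa^2-1$, then $1\le h\le1+\varepsilon$ on $\mathcal A$, and $h\le\gamma(1+\varepsilon)$ everywhere.*

**Lemma 5** *Let $G$ be connected and $\eta\le1/400$. Suppose that for every $i$,*

$$\ell_i:=\frac1{d_i}\sum_{k\sim i}p_k(V\setminus N[i])\le\eta.$$

*Then either $\delta(G)\le16\eta$, or there is a non-empty proper subset $S$ with*

$$p_k(V\setminus S)\le28\eta\ \ \text{for }k\in S,\qquad p_l(V\setminus S)\ge\tfrac1{20}\ \ \text{for }l\notin S.\tag{9}$$

We first derive the theorem from these lemmas.

### 4.2. Proof of the Regret Bounds

*Proof of Theorem 3, lower bound* Suppose that $\Lambda(G)<\varepsilon\le\varepsilon_0$, where $\varepsilon_0<\min(1,R\kappa^2-1)$ is a sufficiently small positive constant depending only on $\varphi$ and $R$. Put

$$\eta=\frac{16\,\varepsilon}{(\gamma-1)\kappa^3}.$$

We show that $\delta(G)\le16\eta$. This gives $\Lambda(G)\ge\min\{\varepsilon_0,(\gamma-1)\kappa^3\delta(G)/256\}$, which suffices since $\delta(G)\le1$.

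**Step 1: every degree is at least two.** Suppose that $i$ has a single neighbor $k$. If possible, choose $m\ne k$ not adjacent to $k$. Otherwise $k$ is adjacent to all other vertices, and since $G$ is not a star we can choose $m\notin\{i,k\}$ with $d_m\ge2$. Take $\mathcal A=\{i,m\}$ and $\mathcal B=\{k\}$, with all other vertices in $\mathcal C$.

Start the walk at $m$ and stop it on its next visit to $\{i,m,k\}$. It cannot stop at $i$. Let $P_0$ be the probability that it steps directly to $k$, and $P_1$ the probability that it reaches $k$ through $\mathcal C$. Lemma 4 gives $h_i=h_k$ and

$$h_m=(1-P_0-P_1)h_m+(P_0+P_1/\gamma)h_k.$$

As $P_0+P_1>0$ by connectedness,

$$\frac{h_m}{h_i}=1-\Big(1-\frac1\gamma\Big)\frac{P_1}{P_0+P_1}.$$

For the first choice of $m$, we have $P_0=0$. For the second, the first step enters $\mathcal C$ with probability at least $\kappa/2$. From any vertex of $\mathcal C$, a step to $k$ is at least $\kappa$ times as likely as a step to $m$. So $P_1\ge\frac\kappa2\cdot\frac{\kappa}{1+\kappa}\ge\kappa^2/4$. In both cases $h_m/h_i\le1-(1-1/\gamma)\kappa^2/4$, which contradicts Lemma 4 for small $\varepsilon_0$.

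**Step 2: $\ell_i\le\eta$ for every $i$.** Independently and with probability $1/2$, put each neighbor of $i$ in $\mathcal B$ and each vertex outside $N[i]$ in $\mathcal C$. Put all remaining vertices, including $i$, in $\mathcal A$. No neighbor of $i$ is in $\mathcal C$, so every excursion from $i$ has $\Gamma\ge1$. For each resulting partition, Lemma 4 gives

$$1+\varepsilon\ge h_i\ge1+(\gamma-1)\,\mathbb P_i(\Gamma=\gamma).$$

Consider a path $i,k,l,m$ with $l\notin N[i]$ and $m\ne k$. Its vertices are distinct, so $(k,l,m)\in\mathcal B\times\mathcal C\times\mathcal A$ with probability $1/8$. In that event it is an excursion with $\Gamma=\gamma$, and the walk follows it with probability at least $\kappa^3/(d_id_kd_l)$. By Step 1 there are $d_l-1\ge d_l/2$ choices of $m$. Averaging over the partition gives $\varepsilon\ge(\gamma-1)\kappa^3\ell_i/16$, as claimed.

**Step 3: no set satisfies (9).** Suppose that $S$ does, and let $e\ge1$ be the number of edges leaving it. We first find $\mathcal B\subset S$ and $\mathcal C\subset V\setminus S$ such that, with $\mathcal A_1=S\setminus\mathcal B$ and $\mathcal A_2=V\setminus(S\cup\mathcal C)$,

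$$p_k(\mathcal A_1)\ge\frac14\ \text{ for all }k\in\mathcal B,\qquad\sum_{k\in\mathcal B,\ l\in\mathcal C,\ k\sim l}p_l(\mathcal A_2)\ge\frac e{640}.\tag{10}$$

Sample $\mathcal B_0\subset S$ by including each vertex independently with probability $1/4$, and let $\mathcal B=\{k\in\mathcal B_0:p_k(\mathcal B_0)\le1/2\}$. The first condition holds because $28\eta\le1/4$. By Markov's inequality, each $k\in S$ lies in $\mathcal B$ with probability at least $1/8$. Independently, include each vertex of $V\setminus S$ in $\mathcal C$ with probability $1/2$. For $l\notin S$, (9) gives $\mathbb E[I_{\{l\in\mathcal C\}}\,p_l(\mathcal A_2)]\ge1/80$. The sum in (10) has expectation at least $e/640$, so some outcome satisfies (10). Fix it, and let $\mathcal A=\mathcal A_1\cup\mathcal A_2$.

For an excursion $\omega=(\omega_0,\dots,\omega_r)$, define

$$W(\omega)=c_{\omega_0\omega_1}\,q_{\omega_1\omega_2}\cdots q_{\omega_{r-1}\omega_r}.$$

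The reversed excursion has weight $\Gamma(\omega)W(\omega)$. By (4), the measure $h_k\sum_lc_{kl}$ is stationary for the walk. Up to one common factor, the long-run frequency of a step $k\to l$ is therefore $h_kc_{kl}$, and that of an excursion $\omega$ is $h_{\omega_0}W(\omega)$.

Let $\Omega$ be the set of excursions from $\mathcal A_1$ to $\mathcal A_2$. Each contains a step leaving $S$, so

$$\sum_\Omega W\le\sum_{k\in S,\ l\notin S,\ k\sim l}h_kc_{kl}\le2\gamma e.$$

Along the walk, these excursions alternate with those from $\mathcal A_2$ to $\mathcal A_1$. The two kinds have equal frequencies, so $\sum_\Omega h_{\omega_0}W=\sum_\Omega h_{\omega_r}\Gamma W$. Since $1\le h\le1+\varepsilon$ on $\mathcal A$,

$$\sum_\Omega(\Gamma-1)W\le\varepsilon\sum_\Omega W\le2\gamma\varepsilon e.\tag{11}$$

We now bound the left side from below. By (8) and (10), the excursions in $\mathcal A_1\times\mathcal B\times\mathcal C\times\mathcal A_2$, which have $\Gamma=\gamma$, have total weight at least

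$$\sum_{k\in\mathcal B,\ l\in\mathcal C,\ k\sim l}\frac{\kappa^2d_k}{4}\cdot\frac\kappa{d_k}\cdot\kappa\,p_l(\mathcal A_2)\ge\frac{\kappa^4e}{2560}.$$

An excursion of $\Omega$ with $\Gamma=1/\gamma$ contributes $-(\gamma-1)$ times the weight of its reversal. This reversal enters $\mathcal B$ through one of the $e$ cut edges, and then leaves $\mathcal B$ for $\mathcal C$ before visiting $\mathcal A$. From any vertex of $\mathcal B$, the walk steps to $\mathcal C$ with probability at most $28\eta/\kappa$, and to $\mathcal A$ with probability at least $\kappa/4$. These reversals thus have total weight at most $112\eta e/\kappa^2$. Inequality (11) yields

$$(\gamma-1)\Big(\frac{\kappa^4}{2560}-\frac{112\,\eta}{\kappa^2}\Big)\le2\gamma\varepsilon,$$

which is false for small $\varepsilon_0$.

Steps 2 and 3 and Lemma 5 give $\delta(G)\le16\eta$. □

*Proof of Theorem 3, upper bound* Clearly $\Lambda\le\Lambda'$. Write $\delta=\delta(G)$, $M=n-1$ and $\theta=1/(4(1+R))$. Since $\Lambda'\le R$, we may assume $\delta\le\theta/2$, so that $d_i\ge M/2$. Let $\mathbf s$ be a minimizer for $\boldsymbol\alpha\in[1,R]^n$, and put

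$$a_i=\sum_{k\sim i}u(s_i-s_k),\qquad b_i=\sum_{k\sim i}u(s_k-s_i).$$

We have $a_i+b_i\ge u(0)d_i$, while (4) gives $a_i\le Rb_i$ and $b_i\le Ra_i$. Therefore

$$\min(a_i,b_i)\ge2\theta u(0)M.\tag{12}$$

We first bound the spread $\Delta$ of $\mathbf s$. Choose $L>0$ with $u(L)\le\theta u(0)$. Applying (12) to $a_i$ at a top-scored item shows that at least $\theta M$ scores are within $L$ of the maximum. Applying it to $b_i$ at a bottom-scored item shows the same for the minimum. If $\Delta>2L$, the two groups are disjoint and are joined by at least $\theta^2M^2/2$ edges. Hence

$$\tfrac12\theta^2M^2\,u(0)(\Delta-2L)\le\Phi_w(\mathbf s,\boldsymbol\alpha)\le\Phi_w(\mathbf 0,\boldsymbol\alpha)\le2R\varphi(0)M^2.$$

In all cases, $\Delta\le\Delta_0:=2L+4R\varphi(0)/(\theta^2u(0))$.

Take $U$ and $F$ from (5), with all $\mu_k=1$. Restoring the at most $\delta M$ missing terms in (4) gives $|\alpha_iU(s_i)-F(s_i)|\le E$, where $E=\delta MR\,u(-\Delta_0)$. If $s_i\le s_j$, then

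$$\alpha_iU(s_i)\le F(s_j)+E\le\alpha_jU(s_j)+2E\le\alpha_jU(s_i)+2E.$$

Since $U(s_i)\ge a_i$, (12) gives $\alpha_i-\alpha_j\le\delta R\,u(-\Delta_0)/(\theta u(0))$. □

### 4.3. Proofs of the Lemmas

*Proof of Lemma 4* Equation (4) is equivalent to $h_k=\sum_{l\sim k}q_{kl}(c_{lk}/c_{kl})h_l$. So $\Gamma(X_0,\dots,X_t)h_{X_t}$ is a martingale. Up to time $\zeta$, the factor $\Gamma$ stays in $\{1/\gamma,1,\gamma\}$, and optional stopping proves point 1. When the walk is stopped on $\mathcal A$, this factor lies in $\{1,\gamma\}$ for a start in $\mathcal B$, and in $\{1,1/\gamma\}$ for a start in $\mathcal C$. None of this uses $\gamma>1$.

For point 2, suppose that $\max_{\mathcal A}\pi>1+\varepsilon$. Shrink the scores linearly towards $\mathbf 0$, where $\boldsymbol\pi$ is constant. By continuity, there are levels $x',y'\in(0,\tau]$ for which $\min_{\mathcal A}\pi=1$ and $\max_{\mathcal A}\pi=1+\varepsilon$.

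Apply point 1 at these levels. For $k\in\mathcal B$, it expresses $\pi_k$ as an average of values of $\pi$ on $\mathcal A$, each multiplied by $\rho(x')$ or by $\rho(y')/\rho(y'-x')$. Both multipliers lie in $[\kappa^2,1]$. The same holds on $\mathcal C$, with $x'$ and $y'$ exchanged. Thus $\max\pi/\min\pi\le(1+\varepsilon)/\kappa^2<R$.

Raise slightly the score of an item $j\in\mathcal A$ with $\pi_j=1$, so that it becomes the unique top item. The new stationary vector, scaled to have minimum $1$, lies in $[1,R]^n$. As the perturbation vanishes, the ratio of its largest coordinate to its $j$-th coordinate tends to $1+\varepsilon$. Hence $\Lambda(G)\ge\varepsilon$, a contradiction. The bound outside $\mathcal A$ follows from point 1. □

*Proof of Lemma 5* Let $i$ have minimum degree $d$, and let $Q=N[i]$. Every vertex has at most $d$ neighbors in $Q$. Define

$$Z=\{z\notin Q: z\text{ has at least }d/4\text{ neighbors in }Q\},\qquad S=\{l:p_l(Q)\ge9/10\}.$$

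Call a neighbor $k$ of $i$ *good* if $p_k(Q)\ge1/2$. Since $\ell_i\le\eta$, at most $2\eta d$ neighbors of $i$ are not good. Good neighbors have degree at most $2d$, so together they send at most $2\eta d^2$ edges out of $Q$. Each vertex of $Z$ receives at least $d/4-2\eta d\ge d/8$ of these edges. Hence $|Z|\le16\eta d$. Moreover, $i\in S$, $S\setminus Q\subset Z$, and $|Q\setminus S|\le10\eta d$ by Markov's inequality.

If $S=V$, then $n-1-d=|V\setminus Q|\le16\eta d$, so $\delta(G)\le16\eta$. Otherwise we check (9). For $l\notin S$,

$$p_l(S)\le p_l(Q)+|Z|/d\le9/10+16\eta\le19/20.$$

For $k\in S$, let $J$ be the set of neighbors of $k$ outside $Q$. Then $d_k\le10d/9$ and $|J|\le d/9$. A vertex $z\in J\setminus Z$ has at most $d/4+|J|<d/2$ neighbors in $N[k]$, so $p_z(V\setminus N[k])\ge1/2$. As $\ell_k\le\eta$, we get $|J\setminus Z|\le2\eta d_k$. Finally,

$$p_k(V\setminus S)\le\frac{|J\setminus Z|+|Z|+|Q\setminus S|}{d_k}\le28\eta.\qquad\square$$

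## 5. Special Cases

### 5.1. Smoothed Hinge Losses

The squared hinge $\varphi(t)=\max(0,1-t)^2$ has link $\rho(t)=(1-t)/(1+t)$. The differentiable hinge of Chapelle (2007), used in the experiments of Buffoni et al., has a piecewise affine link on $[0,T)$. Both satisfy the assumption of Theorem 3 for every $R>1$, so the lower bound already applies to binary relevance.

The failure can occur without label noise. Take the squared hinge on the path $1,2,3,4$, with grades $(3,1,0,4)$, so that $\boldsymbol\alpha=(8,2,1,16)$. Each edge is optimized separately, at $s_i-s_j=(\alpha_i-\alpha_j)/(\alpha_i+\alpha_j)$. Up to translation, the minimizer is

$$\mathbf s=\big(\tfrac{14}{15},\ \tfrac13,\ 0,\ \tfrac{15}{17}\big),$$

which ranks the item of grade 3 above the item of grade 4.

Buffoni et al. assume $T<\infty$ and allow zero weights. Under these conventions and for $n\ge3$, *the product designs are the only order-preserving ones*. Case (a) is excluded by $T<\infty$. A star fails when its center has weight zero, since the leaves can then be placed in any order far enough above it. For product designs, a minimizer is obtained by optimizing the items of positive weight and placing the others at least $T$ below them. The argument using (5) then applies unchanged.

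### 5.2. Logistic and Exponential Losses

The functions $\log(1+e^{-t})$ and $e^{-t}$ are of Bradley–Terry type. So is the hinge-shaped function equal to $1-t$ for $t\le0$ and to $e^{-t}$ for $t\ge0$, whose chain is the Metropolis chain. With any of them, an arbitrary spanning tree of $n-1$ comparisons is consistent.

The mechanism is familiar. Gao & Zhou (2015) observe that the logistic and exponential risks can be minimized pair by pair, and that hinge-type risks cannot. Titsias (2016) makes the same observation for the logistic version of (1). Menon & Williamson (2016) and Uematsu & Lee (2017) relate this property to the link. Reversibility plays a similar role in rank aggregation (Rajkumar & Agarwal, 2014), and Pukdee et al. (2026) study how connectivity affects Bradley–Terry estimation.

On the complete graph, pair-by-pair minimization is not needed for consistency. Theorem 2 shows that it becomes necessary on every design other than a product or a star. In the language of Markov chains, if the rates in (4) always produce a stationary law ordered like the scores, they must satisfy detailed balance with respect to a Gibbs law. That occupations can be inverted without detailed balance is known in statistical physics, where they are bounded by path products like $\Gamma$ (Maes & Netočný, 2013).

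### 5.3. Sampling of Pairs

If pairs are redrawn for each training example, the design is the matrix of inclusion probabilities. Drawing both items independently from one positive distribution gives case (b), which parallels the bipartite setting of Gao & Zhou (2015). In particular, uniform resampling is consistent, although a fixed graph of the same density generally is not.

Drawing only the second item from a non-uniform distribution gives $w_{ij}=\mu_j$. This design is asymmetric, so it is not order-preserving for any $\varphi$. Multiplying $\alpha_i$ by $\mu_i$ repairs it.

More generally, positive inclusion probabilities can always be divided out; Davy et al. (2026) analyze learning from such sampled pairs. This correction is unavailable when some pairs are never compared, as with fixed windows or nearest-neighbor graphs. Theorem 3 describes that situation.

## 6. General Pairwise Losses

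We finally ask whether a different way of combining the two weights would give other losses that work on all graphs. Let $\psi:\mathbb R\times(0,\infty)^2\to\mathbb R$ be continuous, with $\psi(t,a,b)=\psi(-t,b,a)$. Assume that it is strictly convex in $t$ and tends to $+\infty$ as $|t|\to\infty$. For a symmetric design, define

$$\Psi_w(\mathbf s,\boldsymbol\alpha)=\sum_{i<j}w_{ij}\,\psi(s_i-s_j,\alpha_i,\alpha_j).$$

For a positive random pair $(A,B)$ with finitely many values, let $H(A,B)$ be the minimizer of $\mathbb E[\psi(\cdot,A,B)]$.

**Theorem 6** *The following are equivalent:*

1. *$\Psi_w$ is order-preserving for every $n$ and every symmetric connected design.*
2. *$\Psi_w$ is order-preserving for the path on four items.*
3. *$H(A,B)=g(\mathbb E[A])-g(\mathbb E[B])$ for all $(A,B)$, where $g(a)=ca$ or $g(a)=c\log(a+a_0)$, with $c>0$ and $a_0\ge0$.*

*Proof* Under point 3, the scores $s_i=g(\mathbb E[A_i])$ minimize every term, and they are the only minimizer up to translation. This gives point 1, which implies point 2.

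Assume point 2. On the path, minimizers satisfy $s_i-s_{i+1}=H(A_i,A_{i+1})$. By strict convexity, these differences vary continuously when a small constant is added to one weight. Adding constants of both signs shows that $\mathbb E[A_i]=\mathbb E[A_j]$ implies $s_i=s_j$.

Applying this to the weights $(A,B,\mathbb E[B],\mathbb E[A])$ gives

$$H(A,B)=H(\mathbb E[A],\mathbb E[B]).\tag{13}$$

Applying it to $(a,b,1,a)$ gives $H(a,b)=g(a)-g(b)$, with $g(a)=H(a,1)$. The function $g$ is continuous and strictly increasing. Let $f$ be its inverse, defined on an open interval $I$.

A mixture of functions minimized at $t$ is minimized at $t$. By (13), the curve $\{(a,b):g(a)-g(b)=t\}$ is therefore a convex set, so it lies on a line. Hence

$$f(z+t)=\lambda(t)f(z)+\nu(t)\qquad\text{whenever }z,z+t\in I,$$

for some $\lambda(t)>0$ and $\nu(t)$.

Being monotone, $f$ is differentiable at some point, and this identity makes it differentiable everywhere. We get $f'(z+t)=\lambda(t)f'(z)$. Since $f$ is not constant, $f'$ is positive, and $f'(z+t)^2=f'(z)f'(z+2t)$. Thus $\log f'$ is measurable and midpoint-affine, hence affine, and $f'(z)=ke^{\beta z}$ for some $k>0$.

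As $f$ maps onto $(0,\infty)$, we have $\beta\ge0$. Up to an additive constant, $\beta=0$ gives the linear form of $g$, and $\beta>0$ gives the logarithmic form with $a_0\ge0$. □

Both forms occur. The logarithmic one is obtained from (3) with the logistic function and shifted weights. The linear one is obtained from $\psi(t,a,b)=(t-a+b)^2$, the pairwise least-squares loss (Jiang et al., 2011; Calauzènes et al., 2013).

## 7. Conclusion

The consistency of the order-preserving pairwise loss has three possible sources: a Bradley–Terry link, a product design, or a single reference item. With a smoothed hinge and any connected comparison graph other than a star, the worst-case regret is determined, up to constant factors, by the fraction of comparisons missing at the least compared item. If the pairs are to be chosen freely, one should use a logistic-type or least-squares loss.

These results concern population minimizers over unrestricted scores, and we have not optimized the constants. Designs that adapt to the current scores, as in hard negative mining, remain to be analyzed.
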